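# Predicting Nearly as Well as the Best Tied Pruning: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction under the logarithmic loss against edge-based prunings of a tree whose $m$ nodes share $r$ unknown distributions over an alphabet of $K$ symbols. Up to logarithmic factors, efficient mixture methods have regret $mK$ for these models, while an exponential-time mixture has regret $rK+m$. We determine what can be achieved in polynomial time. We give a deterministic polynomial-time algorithm with regret $O((rK+m\sqrt K)\log^4(TK))$ on every sequence of length $T$, against all prunings of all depths at once. We then show that, under the bipartite planted clique conjecture, no polynomial-time algorithm improves on this by more than logarithmic factors. For node-based prunings, in contrast, the same algorithm pays only $r$ per node, up to logarithmic factors. We also obtain the optimal polynomial-time regret for sequences that switch among a few recurring distributions.

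**Keywords:** prediction trees, parameter tying, on-line learning, universal compression, computational-statistical gaps

## 1. Introduction

Mixture algorithms can predict nearly as well as the best pruning of a template tree without enumerating the prunings (Willems, Shtarkov, & Tjalkens, 1995; Helmbold & Schapire, 1997). Pereira and Singer (1999) extended these algorithms from *node-based* prunings, which keep all the edges leaving a node or none, to *edge-based* prunings, which decide on each edge separately. Their motivation was language modeling, where the alphabet size $K$ is in the tens of thousands and most contexts are too rare to support an estimate of their own. Pruning addresses only part of this difficulty. Every node that is kept must still learn $K-1$ parameters, so a pruning with $m$ nodes costs about $mK\log T$ over $T$ rounds.

The usual remedy is to *tie* parameters, so that contexts which behave alike share a distribution wherever they lie in the tree (Brown et al., 1992). If the $m$ nodes use only $r$ distributions, the Bayes mixture over all prunings and tyings has regret $O((rK+m)\log(TK))$. However, tying destroys the independence between subtrees on which the efficient recursions rest. Weighting over arbitrary groupings of contexts takes time exponential in the number of contexts (Willems, Shtarkov, & Tjalkens, 1996). Algorithms that reuse a few experts from a finite list (Bousquet & Warmuth, 2002; Koolen, Adamskiy, & Warmuth, 2012) would need a list of length exponential in $K$. The guarantees for low-rank probability matrices (Falahatgar, Ohannessian, & Orlitsky, 2016; Huang et al., 2018) assume independent samples and pay for every candidate context, whether or not the model distinguishes it.

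We show that in polynomial time the cost of an edge is $\sqrt K$. Our algorithm has regret $O((rK+m\sqrt K)\log^4(TK))$ on every individual sequence, with no knowledge of the pruning, its depth, the tying or the distributions (Theorem 2). The term $rK$ is necessary for all algorithms. The term $m\sqrt K$ is necessary for polynomial-time algorithms, up to logarithmic factors, under the bipartite planted clique conjecture (Corollary 2). This holds even when $r=2$ and the text is generated by the model itself.

More generally, if edges are kept or cut in blocks of $b$ and $r$ is constant, the algorithm pays about $\sqrt{K/b}$ per node. Edge-based prunings have $b=1$ and node-based prunings have $b=K$. The two kinds of prunings, whose untied mixtures are equally easy to maintain, thus separate once parameters are shared (Table 1).

*Table 1.* Regret for $m>1$ nodes and $r$ distributions, omitting factors polynomial in $\log(TK)$.

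| Prunings | Ignoring the tying | This paper | Unlimited time |
|---|---|---|---|
| Edge-based | $mK$ | $rK+m\sqrt K$ | $rK+m$ |
| Node-based | $mK$ | $rm$ | $rK+m$ |

The closest work is that of Assos, Brahmbhatt, and Hazan (2026), who consider comparators that switch $k$ times among a few points of $\mathbb R^d$ under exp-concave losses. For certain quadratic losses they derive a lower bound of $(k\sqrt d)^{1-o(1)}$ from the hypergraphic planted clique conjecture. They ask where the polynomial-time rate lies between this bound and the known upper bound of about $kd$. We answer their question for the logarithmic loss on the simplex, where the square root turns out to be attainable (Corollary 1). Our lower bound follows the same general plan as theirs. The main contribution is the upper bound.

## 2. Preliminaries

Let $\Sigma=\{1,\dots,K\}$ with $K\ge2$. On each round $t=1,\dots,T$ the algorithm receives an instance $x^t$, outputs a distribution $P^t$ on $\Sigma$, observes an outcome $y^t\in\Sigma$, and suffers the loss $-\ln P^t(y^t)$. No assumption is made on the sequence. We take $T$ to be known; restarting at powers of two removes this assumption at the cost of one more logarithmic factor. The *regret* on a set $S$ of rounds against a distribution $p$ is

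$$R(S,p)=\sum_{t\in S}\ln\frac{p(y^t)}{P^t(y^t)}.$$

An instance is a string over $\Sigma$, which describes a path from the root of the template tree $\Sigma^*$. We pad it with the symbol 1 to infinite length, although only its first $T$ symbols will be read. In *sequence prediction* the instance is the reversed history, $x^t=y^{t-1}\cdots y^1 11\cdots$.

An *edge-based pruning* $\mathcal P$ is a finite nonempty prefix-closed subset of $\Sigma^*$, whose elements are called nodes. The edge from $u\in\mathcal P$ to $u\sigma$ is *kept* if $u\sigma\in\mathcal P$, and *terminal* otherwise. We write $\mathcal P(x)$ for the longest prefix of $x$ in $\mathcal P$. For a divisor $b$ of $K$, cut $\Sigma$ into $K/b$ blocks of $b$ consecutive symbols. A pruning has *block size* $b$ if the edges kept at each node form a union of blocks. Every pruning has block size 1, and the node-based prunings are those of block size $K$.

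A *tied model* consists of a pruning $\mathcal P$, distributions $p_1,\dots,p_r$ on $\Sigma$, and a map $c:\mathcal P\to\{1,\dots,r\}$. On instance $x$ it predicts $p_{c(\mathcal P(x))}$. The regret against the model is $\sum_{j}R(S_j,p_j)$, where $S_j=\{t:c(\mathcal P(x^t))=j\}$.

It is convenient to describe the sets $S_j$ without reference to trees. A *splitter* of width $b$ is a rule that, on each round and before the outcome is seen, either ignores the round or places it in one of the *cells* $1,\dots,b$. Cells may stay empty, so a splitter of width $b$ also has every larger width. A *piece* of a splitter is the set of rounds placed in some chosen subset of its cells.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the semidefinite order. The indicator vectors of an index $y$ and of a set $J$ are $\mathbf 1_y$ and $\mathbf 1_J$. Square roots and quotients of vectors are taken coordinatewise. The symbol $\mathbb E_q$ denotes expectation over a symbol $y$ drawn from $q$.

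## 3. A weight-allocation algorithm for tests

Instead of assigning weights to models, we assign them to statistical tests of the algorithm's own predictions. The predictions are chosen so that no test ever fails. This is the defensive forecasting method of Vovk, Takemura, and Shafer (2005). As in Farina and Perdomo (2026), each forecast is computed from the iterates of a no-regret algorithm. The potential is the trace exponential used for matrix concentration (Ahlswede & Winter, 2002; Tropp, 2011) and for online matrix prediction (Foster, Rakhlin, & Sridharan, 2018). Lemmas 1 and 2 put these known ideas in the form that we need.

Let $Q$ be the set of distributions on $\Sigma$ whose entries are all at least $1/(4TK)$. A *test* supplies on each round $t$, before $y^t$ is seen, symmetric matrices $X^t(q,y)$ and $V^t(q)$ of a fixed dimension such that, for all $q\in Q$ and $y\in\Sigma$,

$$\mathbb E_qX^t(q,y)=0,\qquad \|X^t(q,y)\|\le\tfrac12,\qquad \mathbb E_qX^t(q,y)^2\preceq V^t(q)\preceq\tfrac1{16}I. \tag{1}$$

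These matrices may depend on everything that has happened so far. Given finitely many tests, let $A^t(q,y)$ be the block-diagonal matrix with one block $X^t(q,y)-4V^t(q)$ for each test.

The algorithm is shown in figure 1. On round $t$ it builds a list $q_1,\dots,q_\nu$ of members of $Q$, and we write $\operatorname{avg}_t$ for the average over $q$ in this list. Throughout, $L$ is a number such that $L\ge2000\ln(TK)$ and $L\ge1+\ln(\dim A^t)$.

> **Input:** horizon $T$, a finite family of tests
>
> **Initialize** $M^0=0$, $\ \gamma=1/(4T)$, $\ \nu=\lceil18T^2\ln K\rceil$, $\ \theta=\frac13\sqrt{8\ln K/\nu}$
>
> **Do for** $t=1,\dots,T$
>
> - Receive $x^t$. Define $B(q,y)=\operatorname{tr}\big(e^{M^{t-1}}e^{A^t(q,y)}\big)/\operatorname{tr}e^{M^{t-1}}$.
> - Let $\pi_1$ be uniform on $\Sigma$. For $i=1,\dots,\nu$, set $q_i(y)=(1-\gamma)\pi_i(y)+\gamma/K$ and $\pi_{i+1}(y)\propto\pi_i(y)e^{\theta B(q_i,y)}$.
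> - Predict $P^t=\operatorname{avg}_t q$ and observe $y^t$.
> - Set $M^t=M^{t-1}+\operatorname{avg}_tA^t(q,y^t)$.

*Figure 1.* The prediction algorithm.

**Lemma 1.** *If all tests satisfy (1) on rounds $1,\dots,\tau$, then every test satisfies*

$$\sum_{t\le\tau}\operatorname{avg}_t\big[X^t(q,y^t)-4V^t(q)\big]\preceq LI.$$

**Proof:** Consider one block $A=X-4V$. Since $\|A\|\le3/4$, we have $e^A\preceq I+A+A^2$. Also $A^2\preceq2X^2+32V^2\preceq2X^2+2V$. Hence (1) gives $\mathbb E_qe^A\preceq I$. It follows that $0\le B(q,y)\le3$ and $\mathbb E_qB(q,y)\le1$. As $q_i\ge(1-\gamma)\pi_i$,

$$\sum_y\pi_i(y)B(q_i,y)\le\frac1{1-\gamma}\le1+\frac1{3T}.$$

The inner loop is the *Hedge* algorithm (Freund & Schapire, 1997) with gains $B(q_i,\cdot)$ in $[0,3]$. Its average regret is at most $3\sqrt{\ln K/(2\nu)}\le1/(2T)$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Therefore $\operatorname{avg}_tB(q,y)\le1+5/(6T)$ for every $y$.

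By the convexity of $\operatorname{tr}\exp$ and the Golden–Thompson inequality $\operatorname{tr}e^{M+A}\le\operatorname{tr}(e^Me^A)$,

$$\operatorname{tr}e^{M^t}\le\operatorname{avg}_tB(q,y^t)\cdot\operatorname{tr}e^{M^{t-1}}\le(1+1/T)\operatorname{tr}e^{M^{t-1}}.$$

Thus $\operatorname{tr}e^{M^\tau}\le e\cdot\dim M^\tau\le e^L$, and so $M^\tau\preceq LI$. □

The proof leaves a slack of $1/(6T)$ per round. It therefore suffices to compute $B$ and $\pi_i$ to inverse polynomial accuracy, keeping the $q_i$ rational. Our tests will be explicit, polynomially bounded functions of the stored lists, so polynomially many bits of precision suffice.

**Lemma 2.** *Let $\rho>0$. Suppose that on each round we are given, before the outcome, rectangular matrices $Y^t(q,y)$ of a fixed shape and matrices $U^t,W^t$ such that*

$$\mathbb E_qY^t=0,\qquad\|Y^t\|\le2\rho,\qquad\mathbb E_q\,Y^t(Y^t)^\top\preceq U^t,\qquad\mathbb E_q\,(Y^t)^\top Y^t\preceq W^t,$$

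*and all partial sums of the $U^t$ and of the $W^t$ are at most $\rho^2I$. Then one test ensures that $\big\|\sum_{t\le\tau}\operatorname{avg}_tY^t(q,y^t)\big\|\le5L\rho$ for all $\tau$.*

**Proof:** Take

$$X^t=\frac1{4\rho}\begin{pmatrix}0&Y^t\\(Y^t)^\top&0\end{pmatrix},\qquad V^t=\frac1{16\rho^2}\begin{pmatrix}U^t&0\\0&W^t\end{pmatrix}.$$

These satisfy (1), and $\sum_{t\le\tau}4V^t\preceq I/4$. The largest eigenvalue of $\sum_{t\le\tau}\operatorname{avg}_tX^t(q,y^t)$ is the norm in question divided by $4\rho$. By Lemma 1 it is at most $L+1/4$. □

We next reduce the regret to a linear function of the square root of the competing distribution. A *probe* consists of an online rule for selecting rounds, a *floor* $\mu\in(0,1]$, and a *center* $z\in\mathbb R^K$ with $z\ge0$ and $\|z\|\le1$. The center must be known by the first selected round. For $q\in Q$ put

$$v=\sqrt q,\qquad d(w)=\max\{v(w),\,z(w)/16,\,\sqrt\mu\},\qquad\xi(q,y)=\frac{\mathbf 1_y-q}{d}.$$

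The vector $\xi$ is a normalized prediction error. Since $d^2\ge q$ and $d\ge\sqrt\mu$,

$$\mathbb E_q\xi=0,\qquad\mathbb E_q\,\xi\xi^\top\preceq I,\qquad\|\xi\|\le\|\xi\|_1\le2/\sqrt\mu. \tag{2}$$

We write $\xi^t=\operatorname{avg}_t\xi(q,y^t)$, keeping in mind that this vector depends on the probe.

**Lemma 3.** *For each probe, one test of dimension one ensures the following. Let $S$ be the set of rounds selected up to any time $\tau$. Let $p$ be any distribution, $f=\sqrt p$, and $h^t=\operatorname{avg}_t\|f-\sqrt q\|^2$. Then*

$$R(S,p)\le8L^2+\sum_{t\in S}\Big[2\langle f-z,\xi^t\rangle+\tfrac1{32}\|f-z\|^2+2K\mu-\tfrac12h^t\Big].$$

**Proof:** Fix $q\in Q$, and let $\delta=\sum_w(d(w)^2-v(w)^2)$. If $d(w)=z(w)/16$, then $z(w)-v(w)\ge15d(w)$. Considering the three cases in the definition of $d$, we get

$$\delta\le K\mu+\|z-v\|^2/225. \tag{3}$$

Define two functions on $\Sigma$,

$$\varphi=\ln\frac dv+\frac zd-1,\qquad\psi=\ln\frac dv+\frac fd-1.$$

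The inequality $\ln a\le a-1$ gives both $\ln(p/q)=2\ln(f/v)\le2\psi$ and $2\mathbb E_q\ln(d/v)\le\delta$. Since $d\ge v$, and $f$ and $v$ are nonnegative unit vectors,

$$2\mathbb E_q(f/d-1)\le2\langle f,v\rangle-2=-\|f-v\|^2.$$

Finally, $\psi(y)-\mathbb E_q\psi=\varphi(y)-\mathbb E_q\varphi+\langle f-z,\xi(q,y)\rangle$. Together these yield

$$\ln\frac{p(y)}{q(y)}\le2\big(\varphi(y)-\mathbb E_q\varphi\big)+2\langle f-z,\xi(q,y)\rangle+\delta-\|f-v\|^2. \tag{4}$$

The function $\varphi$ does not depend on $p$, so it can be tested. It satisfies $-1\le\varphi\le15+\frac12\ln(4TK)\le L$. Coordinatewise,

$$v|\varphi|\le(d-v)+|z-d|\le2(d-v)+|z-v|,$$

and $(d-v)^2\le d^2-v^2$. Hence $\mathbb E_q\varphi^2\le8\delta+2\|z-v\|^2$.

On selected rounds take $X^t=(\varphi(y)-\mathbb E_q\varphi)/(4L)$ and $V^t=\mathbb E_q\varphi^2/(16L^2)$, and on other rounds take zero. Then (1) holds, and Lemma 1 gives

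$$\sum_{t\in S}\operatorname{avg}_t2\big(\varphi(y^t)-\mathbb E_q\varphi\big)\le8L^2+\sum_{t\in S}\operatorname{avg}_t\frac2L\mathbb E_q\varphi^2. \tag{5}$$

By (3) and $L\ge1000$,

$$\delta+\frac2L\mathbb E_q\varphi^2\le2K\mu+\frac{\|z-v\|^2}{64}\le2K\mu+\frac{\|f-z\|^2+\|f-v\|^2}{32}. \tag{6}$$

By convexity, $-\ln P^t(y^t)\le\operatorname{avg}_t[-\ln q(y^t)]$. We now average (4) at $y=y^t$, sum over $t\in S$, and apply (5) and (6). □

## 4. Competing with tied prunings

Lemma 3 leaves two tasks. We must bound the sum of the errors $\xi^t$ over each of exponentially many unions of pieces, and we must find a center close to $f$.

For the first task we test pieces two at a time. The error vector of a piece with $N$ rounds has squared length about $NK$, but the vectors of two such pieces can be forced to have inner product only about $N\sqrt K$. As in coherence arguments for sparse approximation (Donoho & Elad, 2003), these pairwise bounds control every union.

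For the second task we offer every earlier prediction as a center. Centering at past iterates is a known way to exploit curvature (Gaillard & Wintenberger, 2017; Cutkosky & Orabona, 2018). Here it lets the analysis, which knows the tying, choose the center. The algorithm never has to cluster anything.

Fix a family of $G$ splitters of width at most $K$. Let $a^0=0$ and $a^t=\operatorname{avg}_t\sqrt q$. A *window* $\omega$ is specified by

- a number $b\le K$ and a splitter of width $b$ from the family;
- two times $0\le s'<s\le T$;
- a *capacity* $N\le2T$ that is a power of two.

Write $\kappa=\sqrt{bK}$, so that $b\le\kappa\le K$. The window has one probe for each cell $\sigma$. This probe selects the first $N$ rounds $t\ge s$ that are placed in $\sigma$, and has center $a^{s'}$ and floor $\mu=1/(N\kappa)$.

Let $\Delta_\omega^t=\mathbf 1_\sigma(\xi^t)^\top$ if the probe of cell $\sigma$ selects round $t$, and let $\Delta^t_\omega=0$ if no probe of $\omega$ does. The $b\times K$ matrix of accumulated errors is $\Xi_\omega^\tau=\sum_{t\le\tau}\Delta_\omega^t$.

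**Lemma 4.** *A family of tests of total dimension polynomial in $T$, $K$ and $G$ ensures the following. Let $\omega_1,\dots,\omega_\ell$ be windows with the same $b$ and with capacities $N_1,\dots,N_\ell$. Let $J_i$ be a set of cells of $\omega_i$, and suppose that up to time $\tau$ the probes indexed by the pairs $(i,\sigma)$, $\sigma\in J_i$, select disjoint sets of rounds. Then*

$$\Big\|\sum_{i=1}^\ell(\Xi_{\omega_i}^\tau)^\top\mathbf 1_{J_i}\Big\|^2\le50L^2(K+\ell\kappa)\sum_{i=1}^\ell N_i|J_i|.$$

**Proof:** We apply Lemma 2 in three ways. In each, $\sigma$ is the cell of $\omega$ whose probe selects the current round, and $Y,U,W$ are zero if there is none. We use (2), which now gives $\|\xi\|_1\le2\sqrt{N\kappa}$, and the fact that each of the $b$ probes selects at most $N$ rounds.

First, for each window take $Y=\mathbf 1_\sigma\xi^\top$, $U=K\mathbf 1_\sigma\mathbf 1_\sigma^\top$, $W=I$ and $\rho=\sqrt{NK}$. This gives

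$$\|\Xi_\omega^\tau\|\le5L\sqrt{NK}. \tag{7}$$

Second, for each window and each symbol $w$ take $Y=\xi(w)\mathbf 1_\sigma$, $U=\mathbf 1_\sigma\mathbf 1_\sigma^\top$, $W=1$ and $\rho=\sqrt{N\kappa}$. This bounds every column:

$$\|\Xi_\omega^\tau\mathbf 1_w\|\le5L\sqrt{N\kappa}. \tag{8}$$

Third, consider each ordered pair of windows $\omega,\omega'$, equal or not, with the same $b$ and with capacities $N,N'$. Take $Y=\mathbf 1_\sigma(\Xi_{\omega'}^{t-1}\xi)^\top$, where $\sigma$ and $\xi$ belong to $\omega$. By (8) at time $t-1$,

$$\|Y\|\le5L\sqrt{N'\kappa}\,\|\xi\|_1\le10L\kappa\sqrt{NN'}.$$

By (2) and (7) at time $t-1$, we may take $W=25L^2N'K\,I$ and $U=25L^2N'Kb\,\mathbf 1_\sigma\mathbf 1_\sigma^\top$. The partial sums of both are at most $25L^2NN'\kappa^2I$. Thus $\rho=5L\kappa\sqrt{NN'}$ is admissible, and

$$\Gamma_{\omega\omega'}^\tau=\sum_{t\le\tau}\Delta_\omega^t(\Xi_{\omega'}^{t-1})^\top\qquad\text{satisfies}\qquad\|\Gamma_{\omega\omega'}^\tau\|\le25L^2\kappa\sqrt{NN'}. \tag{9}$$

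This argument is not circular. The validity of the third kind of test on round $t$ uses only the conclusion of Lemma 1 at time $t-1$, so (7)–(9) hold at all times by induction.

Now let $g_i=(\Xi_{\omega_i}^\tau)^\top\mathbf 1_{J_i}$ and $n_i=N_i|J_i|$. By (7), $\|g_i\|^2\le25L^2Kn_i$. For the cross terms we use the identity

$$\Xi_\omega^\tau(\Xi_{\omega'}^\tau)^\top=\Gamma_{\omega\omega'}^\tau+(\Gamma_{\omega'\omega}^\tau)^\top+\sum_{t\le\tau}\Delta_\omega^t(\Delta_{\omega'}^t)^\top.$$

An entry of the last sum vanishes unless the two corresponding probes have selected a common round. For $i\ne j$, disjointness and (9) therefore give $|\langle g_i,g_j\rangle|\le50L^2\kappa\sqrt{n_in_j}$. The lemma follows by summing over $i$ and $j$, since $(\sum_i\sqrt{n_i})^2\le\ell\sum_in_i$. □

We run the algorithm of figure 1 with the tests of Lemma 4 and with the test of Lemma 3 for every probe of every window. Their total dimension is polynomial in $TKG$ and does not depend on $L$. We may therefore take $L=C\ln(TKG)$ for an absolute constant $C$.

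**Theorem 1.** *Given $G$ splitters of width at most $K$, the algorithm is deterministic and runs in time polynomial in $T$, $K$ and $G$. For every sequence, every $b\le K$, every set $S$ that is a disjoint union of $k$ pieces of splitters of width $b$, and every distribution $p$,*

$$R(S,p)=O\big(KL^3+k\sqrt{bK}\,L^4\big).$$

**Proof:** Define $f$ and $h^t$ as in Lemma 3. Divide $S$, in order of time, into *epochs* $E_0,E_1,\dots$, where $E_j$ has $2^j$ rounds except that the last epoch may be shorter. There are at most $L$ epochs. Let $H_j=\sum_{t\in E_j}h^t$ and $H_{-1}=1/2$.

Fix an epoch $E_j$ with $n$ rounds, the first being $s$ and the last $\tau$. If $j=0$, let $s'=0$. Otherwise let $s'$ minimize $h^{s'}$ over $E_{j-1}$. Put $z=a^{s'}$. For $j\ge1$, convexity gives $\|f-z\|^2\le h^{s'}\le H_{j-1}/2^{j-1}$. In both cases,

$$n\|f-z\|^2\le2H_{j-1}. \tag{10}$$

The $k$ pieces comprise at most $kb$ cells. Consider one that receives $n'\ge1$ rounds during $[s,\tau]$, and let $N$ be the power of two with $n'\le N<2n'$. Assign to it its probe in the window given by $b$, its splitter, $s'$, $s$ and $N$. Up to time $\tau$ this probe selects exactly those $n'$ rounds. The assigned probes thus partition $E_j$, and all have center $z$. For $t\in E_j$, let $\xi^t$ be the error vector of the assigned probe that selects $t$, and put $g=\sum_{t\in E_j}\xi^t$.

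Group the cells of each piece by capacity. This gives $\ell\le kL$ sets $J_i$ with $\sum_iN_i|J_i|\le2n$. By Lemma 4,

$$\|g\|^2\le100L^2(K+kL\kappa)\,n. \tag{11}$$

We now sum Lemma 3 over the assigned probes. The terms $2K\mu$ contribute at most $2K/\kappa$ per probe, and $kb(8L^2+2K/\kappa)\le10L^2k\kappa$. Hence

$$R(E_j,p)\le10L^2k\kappa+2\langle f-z,g\rangle+\frac n{32}\|f-z\|^2-\frac{H_j}2.$$

Using $2\langle f-z,g\rangle\le\frac n8\|f-z\|^2+\frac8n\|g\|^2$, and then (10) and (11), we obtain

$$R(E_j,p)\le810L^2(K+kL\kappa)+\frac5{16}H_{j-1}-\frac12H_j.$$

When we sum over the epochs, the last two terms total at most $\frac5{16}H_{-1}<1$. □

For trees we use the following splitters. Let $1\le i\le T$, let $u$ be a prefix of $x^i$ of length less than $T$, and let $I\subseteq\Sigma$ be an interval. Consider the rounds $t\ge i$ on which $x^t$ begins with $u\sigma$ for some $\sigma\in I$. The *coarse* splitter places all these rounds in one cell. The *fine* splitter has $|I|$ cells and places each round according to $\sigma$.

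These splitters are indexed in advance by $i$, the length of $u$, and $I$, so $G\le2T^2K^2$. When $i$ is the first round whose instance begins with $u$, the restriction $t\ge i$ excludes nothing.

**Theorem 2.** *With these splitters the algorithm runs in time polynomial in $T$ and $K$. On every sequence, its regret against every tied model with $m$ nodes, $r$ distributions and block size $b$ is*

$$O\Big(\big(rK+\min\{r,b\}\,m\sqrt{K/b}\,\big)\ln^4(TK)\Big).$$

*In particular, the regret is $O((rK+m\sqrt K)\ln^4(TK))$ for all edge-based prunings, and $O(rm\ln^4(TK))$ for node-based prunings with $m>1$.*

**Proof:** The pruning keeps $k=(m-1)/b$ blocks. If $k\ge T$ the bound is trivial, because the algorithm loses at most $\ln(4TK)$ per round. If $k=0$, all rounds form one piece of a coarse splitter and Theorem 1 applies. Assume then that $0<k<T$, so that every node has length less than $T$.

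At a node that keeps $k_u\ge1$ blocks, the terminal edges form at most $k_u+1\le2k_u$ intervals. The rounds predicted by such nodes are therefore partitioned into at most $2k$ pieces of coarse splitters, on each of which the model uses one distribution.

Every other node is a leaf and belongs to a kept block. Within a block, the leaves that share a distribution define one piece of a fine splitter of width $b$. This gives at most $\min\{r,b\}k$ further pieces.

Thus each $S_j$ is a disjoint union of pieces of splitters of width $b$, with at most $3\min\{r,b\}k$ pieces in all. Apply Theorem 1 to each pair $(S_j,p_j)$, sum, and note that $k\sqrt{bK}\le m\sqrt{K/b}$. □

Taking instead one splitter of width one for each interval of rounds gives the result on recurring distributions.

**Corollary 1.** *A deterministic polynomial-time algorithm has regret $O((rK+k\sqrt K)\ln^4(TK))$ against every sequence of distributions that switches at most $k$ times among $r$ distinct distributions.*

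## 5. A matching lower bound

In the *planted box* problem we are given an $n_1\times n_2\times n_3$ array of bits. Under the null hypothesis the bits are independent and uniform. Under the alternative, uniformly random subsets of sizes $k_1,k_2,k_3$ are chosen from the three index sets, and the bits in their product are then set to one. An algorithm *solves* the problem if its error probability tends to zero under both hypotheses. The case $n_2=k_2=1$ is the bipartite planted clique problem.

**Conjecture** (Brennan & Bresler, 2020, Conjecture 2.3). *Let $n_2=k_2=1$, let $n_1$ and $n_3$ be polynomially related, and let $k_1=o(\sqrt{n_1})$ and $k_3=o(\sqrt{n_3})$. Then no randomized polynomial-time algorithm solves the problem.*

We work in sequence prediction, where a tied model is also a *source*: each symbol is drawn from the model's prediction. A lower bound on the expected regret against the generating source is also a lower bound on the worst-case regret. Limits below are taken as $K\to\infty$.

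**Theorem 3.** *Fix an integer $D\ge1$. Let $b$ divide $K$, let $(n_1,n_2,n_3)=(K^D/b,\,b,\,K)$, and let $T=\lfloor K^{D+1}/8\rfloor$. Assume that $k_3=o(K)$ and that $\Lambda=k_1k_2k_3/\ln^2K\to\infty$. Suppose that a randomized polynomial-time algorithm has expected regret $o(\Lambda)$, uniformly over all sources with block size $b$, two distributions and at most $Dbk_1+1$ nodes. Then the planted box problem can be solved in randomized polynomial time.*

**Proof:** Call the first $D$ symbols of an instance its *context*. Let the first index of the array name a block of nodes of depth $D$, the second a node in that block, and the third a symbol. The array then has one row of $K$ bits for each context.

Under the alternative, condition on the box. It is the product of a set $\mathcal C$ of $k_1k_2$ contexts and a set $\mathcal W$ of $k_3$ symbols. Put $\eta=1/\ln K$ and

$$p^*=\frac{\mathbf 1_\Sigma+\eta\mathbf 1_{\mathcal W}}{K+\eta k_3}.$$

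The *planted source* uses $p^*$ in the contexts of $\mathcal C$ and the uniform distribution elsewhere. Each of the $k_1$ chosen blocks is reached by keeping $D$ blocks, so this source has at most $Dbk_1+1$ nodes. The *null source* is uniform everywhere. We first convert the array into a text that is within total variation $o(1)$ of the corresponding source.

*From bits to counts.* We use a rejection kernel in the manner of Brennan, Bresler, and Huleihel (2018). Let $F_0$ and $F_1$ be the Poisson laws with means $1$ and $1+\eta$. Let $F_1'$ be $F_1$ conditioned on values at most $\frac12\ln K$. The discarded mass is $K^{-\omega(1)}$. For the retained values, $F_1(j)/F_0(j)=e^{-\eta}(1+\eta)^j\le\sqrt e$. Hence $2F_0-F_1'$ is a probability law for large $K$.

Independently replace each one in the array by a draw from $F_1'$, and each zero by a draw from $2F_0-F_1'$. A uniform bit becomes a draw from $F_0$. Up to a total error of $o(1)$ in total variation, the entries of the box become independent draws from $F_1$.

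*From counts to text.* For each context, list the symbols with the multiplicities in its row, in uniformly random order. Such a list has Poisson length with mean at least $K$. Given the length, its symbols are independent draws from the source's distribution for that context. With probability $1-o(1)$ every list has length at least $K/2$.

Generate $T$ symbols by always emitting the next unused symbol from the list of the current context, or the symbol 1 if that list is exhausted. If the lists were extended indefinitely by independent draws, the text would have exactly the law of the source. It remains to show that the source is unlikely to exhaust a list.

Every transition probability of either source lies between $(1-\eta)/K$ and $(1+\eta)/K$. So for $t>D$, given $y^1,\dots,y^{t-D-1}$, the context on round $t$ belongs to a fixed set $\mathcal C'$ with probability $(1+o(1))|\mathcal C'|/K^D$. Along each residue class of $t$ modulo $D$, the number of visits to $\mathcal C'$ is therefore stochastically between two binomial variables with means $(1+o(1))|\mathcal C'|K/(8D)$. By the Chernoff bound, with probability $1-e^{-\Omega(K)}$,

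$$|\mathcal C'|K/16\le\text{number of visits to }\mathcal C'\le|\mathcal C'|K/4. \tag{12}$$

A union bound over single contexts shows that no list is exhausted, with probability $1-o(1)$.

*The decision.* Run the prediction algorithm on the text, compute its gain over uniform prediction,

$$Z=\sum_{t}\ln\big(KP^t(y^t)\big),$$

and answer "planted" if $Z\ge\Lambda/80$. Under the null source $\mathbb Ee^Z=1$, so this answer has probability at most $e^{-\Lambda/80}$.

Under the planted source, let $Z^*$ be the gain of the source itself. It is a sum with one term $\ln(Kp^*(y))$ for each visit to $\mathcal C$. The symbols emitted on successive visits are an initial segment of a sequence of independent draws from $p^*$. With $\alpha=k_3/K$, each term has mean

$$\frac{\alpha(1+\eta)}{1+\alpha\eta}\ln(1+\eta)-\ln(1+\alpha\eta)=\big(\tfrac12+o(1)\big)\alpha\eta^2$$

and second moment $O(\alpha\eta^2)$. The first $\lfloor|\mathcal C|K/4\rfloor$ terms thus have total variance $O(\Lambda)$. By Kolmogorov's maximal inequality, all their partial sums are within $\Lambda^{2/3}$ of their means with probability $1-o(1)$. Together with (12) for $\mathcal C$, this gives $Z^*\ge(\frac1{32}-o(1))\Lambda\ge\Lambda/40$ with probability $1-o(1)$.

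The regret is $R=Z^*-Z$. Since $e^{-R}$ is a likelihood ratio, $\mathbb Ee^{-R}\le1$, so the negative part of $R$ has expectation at most one. Its positive part then has expectation $o(\Lambda)$. By Markov's inequality, $R\le\Lambda/80$ with probability $1-o(1)$. Hence $Z\ge\Lambda/80$ with probability $1-o(1)$. □

**Corollary 2.** *Assume the conjecture. Fix $a>0$ and an integer $D>2a$, and let $m=\lceil K^a\rceil$ and $T=\lfloor K^{D+1}/8\rfloor$. No randomized polynomial-time algorithm has expected regret $o(m\sqrt K/\ln^3K)$ on all edge-based sources with at most $m$ nodes and two distributions.*

**Proof:** Apply Theorem 3 with $b=k_2=1$, $k_1=\lfloor(m-1)/D\rfloor$ and $k_3=\lfloor\sqrt K/\ln K\rfloor$. □

Expected regret against the generating source never decreases with time, so the corollary also holds for any longer polynomial horizon. Combining it with Theorem 2 and the Appendix, we obtain the following under the conjecture. For $m=\lceil K^a\rceil$, $2\le r\le m$ and a sufficiently large polynomial horizon, the best polynomial-time regret for edge-based prunings is $rK+m\sqrt K$ up to logarithmic factors.

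The same proof shows that the term $k\sqrt K$ in Corollary 1 is optimal in this sense. Take $b=1$ and form the text by concatenating the first $\lfloor K/8\rfloor$ symbols of each list. The planted source then switches at most $2k_1$ times between two distributions, and (12) is immediate.

For $b=K^{\Omega(1)}$, taking $k_2=\lfloor\sqrt b/\ln K\rfloor$ in Theorem 3 gives $\Lambda=\Theta(m\sqrt{K/b}/\ln^4K)$ with $m=Dbk_1+1$. This matches Theorem 2 for constant $r$. Here we need a further assumption, namely the three-index analogue of the conjecture, with $k_i=o(\sqrt{n_i})$ for all three sides.

## 6. Conclusions

We have shown that a polynomial-time predictor can exploit an unknown tying of an unknown pruning on every individual sequence. Up to logarithmic factors, each distinct distribution costs $K$ and each kept edge costs $\sqrt K$. The second cost is computational: it drops to one when time is unlimited, and under the planted clique assumption it cannot be reduced in polynomial time.

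The running time of our algorithm is a polynomial of high degree, and finding a practical version remains open. So does the optimal dependence on $r$ for block sizes above one. Finally, our analysis uses the fact that, in square-root coordinates, the logarithmic loss has curvature in every direction on every round. It does not settle the question of Assos, Brahmbhatt, and Hazan (2026) for general exp-concave losses.

## Appendix: On the regret when time is unlimited

We verify that, for $2\le r\le m$ and $T\ge\max\{rK,m\}$, the minimax regret for edge-based tied models is $rK+m$ up to a logarithmic factor.

For the upper bound, describe a pruning by listing the parent and the last symbol of each node. There are then at most $(mKr)^m$ pairs $(\mathcal P,c)$. For each pair with $r\le m\le T$, run one Laplace estimator per value of $c$. Each estimator has regret at most $(K-1)\ln(T+1)$. The Bayes mixture with prior weight at least $T^{-2}(mKr)^{-m}$ on each pair has regret $O((rK+m)\ln(TK))$.

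For the lower bounds, let $\mathcal P$ consist of the strings $1^j$ for $0\le j<m$. An instance beginning with $1^j2$ is predicted by the node $1^j$.

First, visit each of $r$ nodes $K$ times, with independent uniform outcomes. Any algorithm has expected loss at least $K\ln K$ per node. The expected number of distinct symbols seen at a node is $K(1-(1-1/K)^K)\le3K/4$. By Jensen's inequality, the uniform distribution on those symbols has expected loss at most $K\ln(3K/4)$. The expected regret is thus at least $rK\ln(4/3)$.

Second, visit each of the $m$ nodes once, with outcomes uniform on $\{1,2\}$. A model with two point masses has no loss, so the expected regret is at least $m\ln2$.

In both constructions, any remaining outcomes can be drawn from the competing model, which does not decrease the expected regret.
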